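# A priori residual and backward error bounds for mixed-precision iterative refinement of low-rank Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Liu bounded, to first order, the limiting residual of mixed-precision iterative refinement for $AX+XA^T+LSL^T=0$, with $A$ Hurwitz and $S$ positive semidefinite. Their theorem involves three cancellation ratios and the size of the negative part removed by a projection onto the semidefinite cone. We prove nonasymptotic bounds that are free of these four quantities. We keep their residual assumption on the inner solver. We also assume that $S$ is diagonal, that the solver's output factors have bounded size, and that the condition number $\kappa$ is small relative to the reciprocal roundoff of the residual and update steps.

Let $u_s$ be the solver precision and $\eta_r$ the residual truncation tolerance, and ignore solver constants and polynomial factors in the dimensions. The existing algorithm converges if $\kappa(u_s+\eta_r)$ is small, and it can stall once $\kappa\eta_r$ is of order one. If the projection is applied only after every $O(\log\kappa)$ corrections, it suffices that $\kappa u_s+\eta_r$ is small. With residuals, updates and solution truncation at level $u$, the computed solution is then within relative distance $O(u+\kappa^2u^2)$ of the exact solution of a low-rank Lyapunov equation with data perturbed by $O(u)$. The relative residual obeys the same bound, which is $O(u)$ when $u\le u_s^2$.

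**Novelty statement.** Up to controlled remainders, the rounding errors of the factored residual are shown to act as perturbations of $A$ and $L$. This yields a proved bound on the discarded negative part, which earlier analyses assume to be small.

## 1 Introduction

We consider iterative refinement (IR) for the Lyapunov equation

$$
\mathcal L(X)+W=0,\qquad \mathcal L(X)=AX+XA^T,\qquad W=LSL^T\ne0, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz, $L\in\mathbb R^{n\times m}$, and $S$ is positive semidefinite (PSD). The solution is a Gramian and hence PSD. Applications such as balanced truncation need it in a factored form $X\approx ZYZ^T$ with $Y\succeq0$.

Benner et al. [2] refined such factors by solving correction equations in low precision. The corrections are indefinite, so each update ends with a projection onto the PSD cone. Benner and Liu [3] developed this scheme into a framework with precisions $u_s$, $u_r$ and $u_c$ for the solver, the residual and the update, and with truncation tolerances $\eta_r$ and $\eta_s$ for the residual and the solution.

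Their main result [3, Thm. 2.1] is a first-order estimate. Let $\kappa$ be the condition number of $\mathcal L$. Apart from solver constants and dimensional factors, the residual contracts by

$$
\kappa u_s+\eta_r+b_2(b_1+1)u_r\quad\text{per step, down to the relative level}\quad \eta_s+\eta_n+b_3u_c. \tag{1.2}
$$

Here $b_1,b_2,b_3$ are cancellation ratios of the computed iterates, and $\eta_n$ is the relative size of the negative part discarded by the projection. Zhang and Zhou [14] extend the analysis to Riccati equations with quantities of the same kind.

Two of these quantities prevent (1.2) from guaranteeing working accuracy. The definition of $b_2$ gives $b_2\ge\|W\|_F/\|R\|_F$, where $R$ is the current residual, so the convergence condition deteriorates as the iteration converges. More seriously, $\eta_n$ is assumed small but is never bounded.

A small residual does not control $\eta_n$. For $A=-\operatorname{diag}(1,\alpha,\alpha)$ with $\alpha<1$, and $W=2\alpha e_2e_2^T$, the matrix $e_2e_2^T-(u/\alpha)e_3e_3^T$ has residual norm $2u$ and a negative part of norm $\kappa u$. Correspondingly, the estimate of Kressner et al. [12, Lem. 2.1] allows a projection to enlarge the residual by a factor of order $\kappa$.

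A small residual does not imply a small backward error either [10]; see [8] for recent work on related conditioning questions. The mixed-precision analysis of dense Sylvester equations in [6] also bounds the residual of the matrix equation rather than its backward error.

In this paper we remove $b_1,b_2,b_3$ and $\eta_n$ from the theorem and neglect no higher-order terms. Under assumptions (A1)–(A4) of Section 2.3, Theorem 2.5 bounds the residual, the negative part, the forward error, and the distance to the exact solution of a nearby equation of the form (1.1). It covers an algorithm that projects after every $k$ corrections, where $k=1$ is the method of [3].

Projecting only after several corrections is an idea from [12]. The use of two refinement stages, each solved iteratively, to gain backward stability follows Epperly, Meier and Nakatsukasa [7], who treat least squares problems. The solver model goes back to Carson and Higham [4]. The main new ingredient is the structured error analysis of the factored residual in Lemma 2.2.

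Section 2 presents the algorithm and its analysis. Section 3 bounds the number of solves and the final rank. Section 4 gives two examples on sharpness, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the operator norm it induces, $\|\cdot\|_2$ is the spectral norm, and $\kappa=\|\mathcal L\|\|\mathcal L^{-1}\|$. Absolute values of matrices are taken entrywise. Applying $\mathcal L$ to $vv^T$ shows that $\|A\|_2\le\|\mathcal L\|$. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,\dots$ are fixed, sufficiently large absolute constants.

## 2 Mixed-precision IR framework

We take $S$ diagonal and write $W=BB^T$ with $B=LS^{1/2}$. A general $S$ is brought to this form by one spectral decomposition, at the price of normwise perturbations of $L$ and $S$ at roundoff level.

### 2.1 Existing $LDL^T$-type IR

A *pair* $(F,N)$ with $N$ symmetric represents the exact product $FNF^T$, which is never formed. The operations of [3] all rest on one kernel.

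> **Fragment 1.** $(U,\Lambda)=\operatorname{Eig}(F,N)$
> 1. Compute a thin Householder QR factorization $F=QT$.
> 2. Form $H=(TN)T^T$ and, from one triangle of $H$, compute $H=V\Lambda V^T$.
> 3. Form $U=QV$.

The residual of $ZYZ^T$ is factored by

$$
\operatorname{Res}(Z,Y;L,S)=\operatorname{Eig}\left([\,Z\ \ AZ\ \ L\,],\begin{bmatrix}0&Y&0\\Y&0&0\\0&0&S\end{bmatrix}\right).
$$

Pairs are *added* by applying Eig to their concatenated outer factors and the block diagonal matrix of their inner factors. *Truncation at level $\eta$* deletes the eigenpairs with $|\lambda|<\eta\|\Lambda\|_2$, and *projection* deletes those with $\lambda\le0$.

A step of the method of [3] factors and truncates the residual, solves the correction equation, adds the correction, truncates and projects.

### 2.2 A variant with deferred projection

The variant stores the untruncated residual and refines the solution of the correction equation before projecting.

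> **Algorithm 1.** One outer step with $k\ge1$ solves.
>
> *Input:* a pair $(Z,Y)$ representing $\widehat X$.
> 1. Compute $(U,\Lambda)=\operatorname{Res}(Z,Y;L,S)$ at precision $u_r$. Let $\widehat R=U\Lambda U^T$ and $D_0=0$.
> 2. For $j=0,\dots,k-1$:
>    - If $j=0$, set $\widehat R_0=\widehat R$. Otherwise obtain $\widehat R_j$ from $\operatorname{Res}(Z_j,Y_j;U,\Lambda)$ at precision $u_r$, where $(Z_j,Y_j)$ represents $D_j$.
>    - Truncate $\widehat R_j$ at level $\eta_r$ and round its factors to precision $u_s$, giving $\overline R_j$.
>    - Solve $\mathcal L(X_j^\Delta)+\overline R_j=0$ approximately, in factored form.
>    - If $j<k-1$, add $D_j$ and $X_j^\Delta$ at precision $u_c$ and truncate at level $u_c$, giving $D_{j+1}$.
> 3. Add $\widehat X$, $D_{k-1}$ and $X_{k-1}^\Delta$ at precision $u_c$. Truncate at level $\eta_s$ and project, giving $\widehat X_+$.

For $k=1$ this is exactly a refinement step of [3]. As in the limiting bound of [3], we analyze the iteration without a stopping test.

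### 2.3 Rounding error analysis

**Assumptions and notation.** We exclude overflow and underflow. The size of a pair is measured by

$$
\nu(F,N)=\sum_{j,l}\|f_j\|\,|N_{jl}|\,\|f_l\|,
$$

where $f_j$ are the columns of $F$.

**(A1)** If $\nu_j$ is the size of the pair returned by the solver, then at every call

$$
\|\mathcal L(X_j^\Delta)+\overline R_j\|\le u_s\big(d_1\|\mathcal L\|\|X_j^\Delta\|+d_2\|\overline R_j\|\big),\qquad
\nu_j\le\beta_1\|X_j^\Delta\|+\beta_2\|\mathcal L^{-1}\|\|\overline R_j\|.
$$

The first inequality is the solver assumption of [3]. The second excludes factors with arbitrarily large cancelling terms. It holds with $\beta_1=O(\sqrt p)$ and $\beta_2=0$ if the solver returns at most $p$ nearly orthonormal columns and a diagonal inner factor.

**(A2)** Every factor passed to Eig has at most $p\le n$ columns.

**(A3)** There is a polynomially bounded $\mu=\mu(n,p)\ge(np)^{3/2}$ such that the following hold at each precision $u_*\in\{u_r,u_c\}$, with $\gamma=\mu u_*$.

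- A product with inner dimension $q$ satisfies $|\mathrm{fl}(FG)-FG|\le4qu_*|F||G|$.
- The computed QR factors $\widehat Q,T$ satisfy $F+\Delta F=\widetilde QT$, $\|\Delta f_j\|\le\gamma\|f_j\|$ and $\|\widehat Q-\widetilde Q\|\le\gamma$, for some $\widetilde Q$ with orthonormal columns.
- The computed eigensystem $\widehat V,\Lambda$ of a symmetric $\widehat H$ satisfies $\|\widetilde V\Lambda\widetilde V^T-\widehat H\|\le\gamma\|\widehat H\|$ and $\|\widehat V-\widetilde V\|\le\gamma$, for some orthogonal $\widetilde V$.

These are the standard bounds [11, sects. 3.5, 19.3], [9, sect. 8.3], with room for converting operands to the current precision. Set

$$
\varepsilon_r=\sqrt p\,\mu u_r,\qquad \varepsilon_c=\sqrt p\,\mu u_c,\qquad\varepsilon=\varepsilon_r+\varepsilon_c,\qquad \tau=\sqrt p\,\eta_r+3u_s+4\sqrt p\,u_s^2 .
$$

The solver enters the analysis through

$$
\delta_1=d_1u_s+C_0\beta_1\varepsilon_c,\qquad \delta_2=d_2u_s+C_0\beta_2\kappa\varepsilon_c,\qquad \psi_l=\frac{\delta_l}{1-\kappa\delta_1},\qquad\psi=\kappa\psi_1+\psi_2 .
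$$

The contraction factor of one correction will be

$$
\phi=\kappa\phi_1+\phi_2,\qquad\phi_1=\psi_1+C_0\varepsilon,\qquad\phi_2=\psi_2+(1+\psi)\tau .
$$

To first order, and apart from multiples of $\kappa\varepsilon$, it equals $(d_1\kappa+d_2+3)u_s+\sqrt p\,\eta_r$.

**(A4)** We have $\kappa\delta_1<1$, $\phi<1$, $\sqrt p\,\eta_s\le1$ and $\kappa\varepsilon\le c_0$, where $c_0$ is a sufficiently small absolute constant.

A pair $(Z,Y)$ is *spectral* if $Y$ is diagonal and $Z$ is within Frobenius distance $7\varepsilon$ of a matrix with orthonormal columns. The empty pair is spectral and represents zero. Truncation and projection preserve this property, and spectral pairs satisfy

$$
\big|\,\|ZYZ^T\|-\|Y\|\,\big|\le C\varepsilon\|Y\|,\qquad\nu(Z,Y)\le2\sqrt p\,\|ZYZ^T\|. \tag{2.1}
$$

**Lemma 2.1.** *Assume (A2)–(A4). Let $(U,\Lambda)$ be computed by $\operatorname{Eig}(F,N)$ at precision $u_*$, with computed kernel $\widehat H$, and put $U_0=\widetilde Q\widetilde V$. Then $\|U-U_0\|\le7\gamma$, so the output is spectral, and*

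$$
|\widehat H-TNT^T|\le Cpu_*|T||N||T|^T, \tag{2.2}
$$

$$
\|U\Lambda U^T-U_0\Lambda U_0^T\|+\|U_0\Lambda U_0^T-\widetilde Q\widehat H\widetilde Q^T\|\le C\gamma\|\widehat H\|, \tag{2.3}
$$

$$
\|\widetilde Q\widehat H\widetilde Q^T-FNF^T\|\le C\gamma\,\nu(F,N),\qquad\|\widehat H\|\le C\nu(F,N). \tag{2.4}
$$

*Proof.* Write
$$U-U_0=(U-\widehat Q\widehat V)+(\widehat Q-\widetilde Q)\widehat V+\widetilde Q(\widehat V-\widetilde V).$$
The three terms have norms at most $4pu_*(\sqrt p+\gamma)^2$, $\gamma(1+\gamma)$ and $\gamma$. Their sum is at most $7\gamma$. This and the eigensolver bound give (2.3).

Two applications of the product bound give (2.2). Its right-hand side is symmetric, so using one triangle of the computed product preserves it.

Finally, expansion into rank-one terms gives $\|\widetilde QTNT^T\widetilde Q^T-FNF^T\|\le(2\gamma+\gamma^2)\nu$ and $\||T||N||T|^T\|\le(1+\gamma)^2\nu$. Together with (2.2), these prove (2.4). ∎

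**Residual factorization.** The computed residual has an error of order $\varepsilon_r\|\mathcal L\|\|X\|$. An arbitrary error of this size could give the corrected iterate a negative part of order $\kappa\varepsilon_r\|X\|$. The next lemma shows that the actual error has a special form.

**Lemma 2.2.** *Assume (A2)–(A4). Let $\widehat X=ZYZ^T$ with $(Z,Y)$ spectral and $Y\succeq0$. The residual computed in step 1 of Algorithm 1 satisfies*

$$
\widehat R=(A+\Delta A)X'+X'(A+\Delta A)^T+(B+\Delta B)(B+\Delta B)^T+R', \tag{2.5}
$$

*where $X'$ is symmetric and*

$$
\|\Delta A\|_2\le C\varepsilon_r\|A\|_2,\qquad\|\Delta B\|\le\mu u_r\|B\|, \tag{2.6}
$$

$$
\|X'-\widehat X\|\le C\varepsilon_r\|\widehat X\|,\qquad\|R'\|\le C\varepsilon_r\big(\|\widehat R\|+\varepsilon\|A\|_2\|\widehat X\|\big). \tag{2.7}
$$

*Proof.* Let $\gamma=\mu u_r$, and partition $T=[T_1\ T_2\ T_3]$ conformally with $[Z\ \ \mathrm{fl}(AZ)\ \ L]$.

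*Step 1: the product $AZ$ and the QR factorization.* Define

$$
Z'=\widetilde QT_1,\qquad X'=Z'YZ'^T,\qquad B+\Delta B=\widetilde QT_3S^{1/2}.
$$

The QR errors are columnwise and $S$ is diagonal, so the bounds on $\Delta B$ and $X'-\widehat X$ hold. Moreover $\|Z'^TZ'-I\|\le C\varepsilon$.

Since $\||A|\|_2\le\sqrt n\|A\|_2$, each column of $\mathrm{fl}(AZ)-AZ$ has norm at most $C\gamma\|A\|_2$. The same is then true of $\widetilde QT_2-AZ'$. Put
$$\Delta A_1=(\widetilde QT_2-AZ')Z'^{\dagger},$$
where $\dagger$ denotes the pseudoinverse. Then $\|\Delta A_1\|_2\le C\varepsilon_r\|A\|_2$ and $\widetilde QT_2=(A+\Delta A_1)Z'$. The exact product $H=T_2YT_1^T+T_1YT_2^T+T_3ST_3^T$ therefore satisfies

$$
\widetilde QH\widetilde Q^T=(A+\Delta A_1)X'+X'(A+\Delta A_1)^T+(B+\Delta B)(B+\Delta B)^T. \tag{2.8}
$$

*Step 2: $T_1$ is nearly diagonal.* The matrix $T_1$ consists of a square upper triangular block $T_{11}$ above zeros, and $T_{11}^TT_{11}=Z'^TZ'$. Hence

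$$
\|T_{11}^T-T_{11}^{-1}\|=\|(T_{11}^TT_{11}-I)T_{11}^{-1}\|\le C\varepsilon .
$$

The strictly lower triangle of $T_{11}^T-T_{11}^{-1}$ is that of $T_{11}^T$. Its diagonal entries have moduli $|t_{jj}-1/t_{jj}|\ge\big||t_{jj}|-1\big|$. Thus $T_1=J+\Omega$, where $J$ is a diagonal sign matrix above zeros and $\|\Omega\|\le C\varepsilon$.

Write $\overline Y=JYJ^T=\operatorname{diag}(y_j)$, which is $Y$ padded with zeros. Then

$$
\|\overline Y-T_1YT_1^T\|\le C\varepsilon\|\widehat X\|. \tag{2.9}
$$

*Step 3: forming the kernel.* Let $M=|T_2|Y|T_1|^T$ and $M'=|T_2|Y|\Omega|^T$. The columns of $T_2$ have norm at most $2\|A\|_2$, so

$$
M_{jl}\le2\|A\|_2\,y_l+M'_{jl},\qquad\|M'\|\le C\varepsilon\|A\|_2\|\widehat X\|.
$$

Let $w_j=(T_3ST_3^T)_{jj}$. The diagonal of the identity defining $H$ gives $w_j\le|H_{jj}|+2M_{jj}$. The Cauchy–Schwarz inequality gives $(|T_3|S|T_3|^T)_{jl}\le(w_j+w_l)/2$. By (2.2),

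$$
|\widehat H-H|_{jl}\le Cpu_r\big(\|A\|_2(y_j+y_l)+P_{jl}\big),
$$

where
$$P_{jl}=M'_{jl}+M'_{lj}+M'_{jj}+M'_{ll}+|H_{jj}|+|H_{ll}|,\qquad \|P\|\le C\sqrt p\,(\|M'\|+\|H\|).$$

Split each entry of $\widehat H-H$ in proportion to the two terms of its bound. Write the first part as $G_{jl}(y_j+y_l)$, with $G_{jl}=0$ if $y_j+y_l=0$. Then $G$ is symmetric and $|G_{jl}|\le Cpu_r\|A\|_2$. Since $p^2u_r\le\gamma$, we obtain

$$
\widehat H-H=G\overline Y+\overline YG+H',\qquad \|G\|_2\le C\gamma\|A\|_2,\qquad\|H'\|\le C\gamma\big(\|H\|+\varepsilon\|A\|_2\|\widehat X\|\big). \tag{2.10}
$$

*Step 4: assembling the errors.* Put $\Delta A=\Delta A_1+\widetilde QG\widetilde Q^T$, and note that
$$\widetilde QG\widetilde Q^TX'=\widetilde QG(T_1YT_1^T)\widetilde Q^T.$$
By (2.3) and (2.8)–(2.10), identity (2.5) holds with

$$
\|R'\|\le C\gamma\big(\|\widehat H\|+\|H\|+\varepsilon\|A\|_2\|\widehat X\|\big).
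$$

Now (2.3) gives $\|\widehat H\|\le2\|\widehat R\|$, and then (2.10) gives $\|H\|\le C(\|\widehat R\|+\varepsilon\|A\|_2\|\widehat X\|)$. This proves (2.7). ∎

The perturbed data define a Lyapunov equation with a PSD solution. We next compare this solution with the result of applying the exact correction

$$
D^*=-\mathcal L^{-1}(\widehat R).
$$

**Lemma 2.3.** *In the setting of Lemma 2.2, $A+\Delta A$ is Hurwitz. The solution $\widetilde X\succeq0$ of*

$$
(A+\Delta A)\widetilde X+\widetilde X(A+\Delta A)^T+(B+\Delta B)(B+\Delta B)^T=0 \tag{2.11}
$$

*satisfies*

$$
\|\widetilde X-X\|\le C\kappa\varepsilon_r\|X\|\le\tfrac12\|X\|,\qquad\|\mathcal L(\widetilde X)+W\|\le C\varepsilon_r\|\mathcal L\|\|X\|, \tag{2.12}
$$

$$
\|\widehat X+D^*-\widetilde X\|\le C\kappa\varepsilon_r\|D^*\|+C\varepsilon\|\widehat X\|. \tag{2.13}
$$

*Proof.* For $t\in[0,1]$, the Lyapunov operator of $A+t\Delta A$ differs from $\mathcal L$ by at most $C\varepsilon_r\|\mathcal L\|\le1/(2\|\mathcal L^{-1}\|)$. It is therefore nonsingular, so $A+t\Delta A$ has no eigenvalue on the imaginary axis. By continuity, $A+\Delta A$ is Hurwitz. Its Lyapunov operator $\widetilde{\mathcal L}$ satisfies $\|\widetilde{\mathcal L}^{-1}\|\le2\|\mathcal L^{-1}\|$.

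Let $\widetilde W=(B+\Delta B)(B+\Delta B)^T$. Then

$$
\|\widetilde W-W\|\le3\mu u_r\operatorname{tr}W\le3\varepsilon_r\|W\|\le3\varepsilon_r\|\mathcal L\|\|X\|.
$$

The bounds (2.12) follow from the identities

$$
\widetilde{\mathcal L}(\widetilde X-X)=(\mathcal L-\widetilde{\mathcal L})(X)+W-\widetilde W,\qquad
\mathcal L(\widetilde X)+W=(\mathcal L-\widetilde{\mathcal L})(\widetilde X)+W-\widetilde W .
$$

Equation (2.5) reads $-\mathcal L(D^*)=\widetilde{\mathcal L}(X'-\widetilde X)+R'$. Hence

$$
\widetilde{\mathcal L}(X'+D^*-\widetilde X)=(\widetilde{\mathcal L}-\mathcal L)(D^*)-R'.
$$

Apply $\widetilde{\mathcal L}^{-1}$ and use (2.7), $\|\widehat R\|\le\|\mathcal L\|\|D^*\|$ and $\kappa\varepsilon_r\le1$. This gives (2.13). ∎

**Solution update.** By Lemma 2.1 and (2.1), for $j<k-1$,

$$
D_{j+1}=D_j+X_j^\Delta+\Xi_j,\qquad\|\Xi_j\|\le C\varepsilon_c(\|D_j\|+\nu_j). \tag{2.14}
$$

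This includes the truncation at level $u_c$, whose relative effect is at most $C\sqrt p\,u_c$.

Let $K=U_0\Lambda U_0^T$ be the matrix that Lemma 2.1 associates with the sum in step 3, before truncation and projection. It differs from $\widehat X+D_{k-1}+X_{k-1}^\Delta$ by at most $C\varepsilon_c(\|\widehat X\|+\|D_{k-1}\|+\nu_{k-1})$. Splitting this difference into two scalar multiples of itself defines a matrix $D_k$ such that (2.14) also holds for $j=k-1$, and

$$
\|K-\widehat X-D_k\|\le C\varepsilon_c\|\widehat X\|. \tag{2.15}
$$

Let $\Pi$ be the Frobenius projection onto the PSD cone. Since $U_0$ has orthonormal columns, $\Pi(K)=U_0\max(\Lambda,0)U_0^T$. Accounting for the truncation and for $U-U_0$ gives

$$
\|\widehat X_+-\Pi(K)\|\le(\sqrt p\,\eta_s+C\varepsilon)\|K\|. \tag{2.16}
$$

**Residual reduction.** The inner loop contains no projection, and it reduces the residual of the correction equation at the rate $\phi$.

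**Lemma 2.4.** *Under (A1)–(A4),*

$$
\|\mathcal L(D_k-D^*)\|\le\Big((\phi_1+\phi_2)\phi^{k-1}+\frac{C\varepsilon}{1-\phi}\Big)\|\mathcal L\|\|D^*\|.
$$

*Proof.* Put $E_j=D_j-D^*$, so that $\mathcal L(E_j)=\mathcal L(D_j)+\widehat R$. Both $D_j$ and $\widehat R$ are represented by spectral pairs. Lemma 2.1, (2.1) and the columnwise error bound for $\mathrm{fl}(AZ_j)$ give

$$
\|\widehat R_j-\mathcal L(E_j)\|\le C\varepsilon_r\big(\|A\|_2\|D_j\|+\|\widehat R\|\big)\le C\varepsilon\|\mathcal L\|\big(\|E_j\|+\|D^*\|\big).
$$

Let $(U_j,\Lambda_j)$ represent $\widehat R_j$. Up to a factor $1+C\varepsilon$, truncation changes $\widehat R_j$ by at most $\sqrt p\,\eta_r\|\Lambda_j\|$. Rounding changes each retained eigenvalue and column by a relative amount at most $u_s$. Up to the same factor, it therefore changes the product by at most

$$
\big(u_s+2u_s(1+u_s)+\sqrt p\,u_s^2(1+u_s)\big)\|\Lambda_j\|\le(3u_s+4\sqrt p\,u_s^2)\|\Lambda_j\|.
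$$

Since $\tau\le\phi<1$, it follows that $\overline R_j=\mathcal L(E_j)+\Delta_j$ with

$$
\|\Delta_j\|\le\tau\|\mathcal L(E_j)\|+C\varepsilon\|\mathcal L\|\big(\|E_j\|+\|D^*\|\big). \tag{2.17}
$$

Define $s_j=\|\mathcal L(X_j^\Delta)+\overline R_j\|+C_0\varepsilon_c\|\mathcal L\|\nu_j$. By (A1),
$$s_j\le\delta_1\|\mathcal L\|\|X_j^\Delta\|+\delta_2\|\overline R_j\|.$$
Inserting $\|X_j^\Delta\|\le\|\mathcal L^{-1}(\overline R_j)\|+\|\mathcal L^{-1}\|s_j$ and rearranging gives

$$
s_j\le\psi_1\|\mathcal L\|\|\mathcal L^{-1}(\overline R_j)\|+\psi_2\|\overline R_j\|
\le\psi_1\|\mathcal L\|\|E_j\|+\psi_2\|\mathcal L(E_j)\|+\psi\|\Delta_j\|. \tag{2.18}
$$

By (2.14),
$$\mathcal L(E_{j+1})=\big(\mathcal L(X_j^\Delta)+\overline R_j\big)-\Delta_j+\mathcal L(\Xi_j).$$
For $C_0$ large enough, the norm of this matrix is at most $s_j+\|\Delta_j\|+C\varepsilon_c\|\mathcal L\|\|D_j\|$. Using (2.17), (2.18) and $\psi<1$, and enlarging $C_0$ if necessary, we obtain

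$$
\|\mathcal L(E_{j+1})\|\le\phi_1\|\mathcal L\|\|E_j\|+\phi_2\|\mathcal L(E_j)\|+C\varepsilon\|\mathcal L\|\|D^*\|.
$$

The first two terms sum to at most $\phi\|\mathcal L(E_j)\|$. For $j=0$ they also sum to at most $(\phi_1+\phi_2)\|\mathcal L\|\|D^*\|$, because $E_0=-D^*$. Summing the recurrence proves the lemma. ∎

We can now state the main result.

**Theorem 2.5.** *Consider (1.1) with $S$ diagonal, under (A1)–(A4). Suppose that $k\ge1$ satisfies*

$$
\theta:=(1+\sqrt p\,\eta_s)\Big(\kappa(\phi_1+\phi_2)\phi^{k-1}+\frac{C_1\kappa\varepsilon}{1-\phi}\Big)<1 .
$$

*Let Algorithm 1 generate $\widehat X_1,\widehat X_2,\dots$ from any $\widehat X_0$ given by a spectral pair with $Y\succeq0$, for example $\widehat X_0=0$. Let $K_i$ be the matrix $K$ of the step from $\widehat X_i$ to $\widehat X_{i+1}$, and put*

$$
\xi_i=\frac{\|\widehat X_i-X\|}{\|X\|},\qquad g_i=\theta\xi_i+C_2(\theta\kappa\varepsilon_r+\varepsilon),\qquad\omega_i=g_i+2\sqrt p\,\eta_s .
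$$

*Then the following statements hold.*

1. *(Forward error.) $\ \xi_{i+1}\le\theta\xi_i+C(\kappa\varepsilon_r+\varepsilon)+2\sqrt p\,\eta_s$.*

2. *(Nearby equation.) For each $i$ there are $\Delta A$ and $\Delta B\in\mathbb R^{n\times m}$ satisfying (2.6), with $A+\Delta A$ Hurwitz, such that the solution $\widetilde X_i$ of (2.11) obeys*
$$
\|K_i-\widetilde X_i\|\le g_i\|X\|,\qquad\|\widehat X_{i+1}-\widetilde X_i\|\le\omega_i\|X\|.
$$

3. *(Negative part and residual.)*
$$
\|K_i-\Pi(K_i)\|\le g_i\|X\|,\qquad\|\mathcal L(\widehat X_{i+1})+W\|\le\omega_i\|\mathcal L\|\|X\|.
$$

4. *(Limiting accuracy.)*
$$
\limsup_{i\to\infty}\omega_i\le\frac{C(\theta\kappa\varepsilon_r+\varepsilon)+2\sqrt p\,\eta_s}{1-\theta}.
$$

*In particular, if $\phi\le1/2$ and $\phi^k\le1/(8\kappa^2)$, then $\theta\le1/2$ holds automatically, and*

$$
\limsup_{i\to\infty}\omega_i\le C\varepsilon(1+\kappa^2\varepsilon_r)+4\sqrt p\,\eta_s . \tag{2.19}
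$$

*Proof.* Fix a step and omit its index. We have $\|\widehat X\|\le(1+\xi)\|X\|$. The triangle inequality, (2.12) and (2.13) give

$$
\|D^*\|\le\big((1+C\kappa\varepsilon)\xi+C(\kappa\varepsilon_r+\varepsilon)\big)\|X\|.
$$

By (2.13), (2.15) and Lemma 2.4,

$$
\|K-\widetilde X\|\le\theta_0\|D^*\|+C\varepsilon\|\widehat X\|,\qquad\theta_0=\kappa(\phi_1+\phi_2)\phi^{k-1}+\frac{C\kappa\varepsilon}{1-\phi}.
$$

For $C_1$ large enough, $\theta_0\le\theta<1$. Combining the two estimates yields

$$
\|K-\widetilde X\|\le\big((\theta_0+C\kappa\varepsilon)\xi+C(\theta\kappa\varepsilon_r+\varepsilon)\big)\|X\|. \tag{2.20}
$$

Since $\widetilde X\succeq0$ and $\Pi$ is the projection onto a closed convex set, both $\|K-\Pi(K)\|$ and $\|\Pi(K)-\widetilde X\|$ are at most $\|K-\widetilde X\|$. With (2.16) and $\|K\|\le2\|X\|+\|K-\widetilde X\|$, we get

$$
\|\widehat X_+-\widetilde X\|\le(1+\sqrt p\,\eta_s+C\varepsilon)\|K-\widetilde X\|+(2\sqrt p\,\eta_s+C\varepsilon)\|X\|. \tag{2.21}
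$$

For $C_1$ and $C_2$ large enough, (2.20) and (2.21) prove part 2 and the first bound of part 3. Adding the two bounds of (2.12) gives part 1 and the residual bound, respectively. In the latter, the extra term $C\varepsilon_r$ is absorbed into $C_2\varepsilon$.

Part 1 implies
$$\limsup_{i\to\infty}\xi_i\le\frac{C(\kappa\varepsilon_r+\varepsilon)+2\sqrt p\,\eta_s}{1-\theta},$$
and substitution into $\omega_i$ gives part 4.

Finally, $\phi_1+\phi_2\le\phi$. Under the last hypotheses, therefore,

$$
\theta\le\frac1{4\kappa}+4C_1\kappa\varepsilon\le\frac12, \tag{2.22}
$$

and (2.19) follows from part 4. ∎

For $k=1$ the theorem applies to the algorithm of [3] from its first updated iterate onward, since that iterate is given by a spectral pair. To first order, and apart from terms proportional to $\varepsilon$, its contraction factor is
$$\theta\approx\kappa\big((d_1+d_2+3)u_s+\sqrt p\,\eta_r\big).$$
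For this algorithm $\eta_r$ should thus be small compared with $1/\kappa$. With deferred projection, a tolerance independent of $\kappa$ suffices.

If $\kappa u_s\le1$ and $u_r\le u_s^2$, then $\kappa^2\varepsilon_r\le\sqrt p\,\mu$, and (2.19) is bounded independently of $\kappa$. The inequality $u_r\le u_s^2$ holds for all five combinations in [3, Table 2.1] whose solver precision is lower than the working precision. Table 2.1 compares the results.

**Table 2.1.** Conditions and bounds for $u_r=u_c=u\le u_s$, $\eta_s=O(u)$ and $\beta_2=0$, without solver constants and dimensional factors.

| Result | Must be small | Limiting relative residual |
|---|---|---|
| [3, Thm. 2.1], to first order | $\kappa u_s+\eta_r+b_2(b_1+1)u$ and $\eta_n$ | $b_3u+\eta_n$ |
| Theorem 2.5, $k=1$ | $\kappa(u_s+\eta_r)$ | $u+\kappa^2(u_s+\eta_r)u$ |
| Theorem 2.5, $\phi^k\le1/(8\kappa^2)$ | $\kappa u_s+\eta_r$ | $u+\kappa^2u^2$ |

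### 2.4 Specialization to Cholesky-type IR

The Cholesky-type scheme [2, 3] stores $(U|\Lambda|^{1/2},\operatorname{sign}\Lambda)$ in place of $(U,\Lambda)$, omitting zero eigenvalues.

The error bounds for $AZ$ and for QR, the bound (2.2), and the size $\nu$ are invariant under $(F,N)\mapsto(F\Sigma^{-1},\Sigma N\Sigma)$ for positive diagonal $\Sigma$. In the analysis we may therefore divide each stored factor exactly by $|\Lambda|^{1/2}$. The square roots and scalings add entrywise relative errors $O(u_*)$ to $U$, which only change the constant 7 in the definition of a spectral pair.

Theorem 2.5 thus also holds for this scheme, with other absolute constants. Assumption (A1) is then imposed on the pair $([Z^+\ Z^-],\operatorname{blkdiag}(I,-I))$ formed from the two correction factors.

## 3 Number of solves and rank of the solution

When residuals and updates use the same precision, two outer steps reach the limiting accuracy.

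**Corollary 3.1.** *Let $S$ be diagonal, and assume (A1)–(A4), $u_r=u_c=u$ and $\phi\le1/2$. Let $k_1,k_2$ be the least positive integers with $\phi^{k_1}\le\varepsilon$ and $\phi^{k_2}\le1/(8\kappa^2)$. Starting from zero, apply Algorithm 1 with $k_1$ solves and tolerance $u$ in place of $\eta_s$, and then with $k_2$ solves and tolerance $\eta_s$. This takes at most*

$$
2+\frac{\log(8\kappa^2/\varepsilon)}{\log(1/\phi)}
$$

*solves. Parts 2 and 3 of Theorem 2.5 hold for the second step with $g_i$ replaced by $\overline g=C_3\varepsilon(1+\kappa^2\varepsilon)$.*

*Proof.* The first step has $\theta\le C\kappa\varepsilon<1$ and $\xi_0=1$, so $\xi_1\le C\kappa\varepsilon$. The second step satisfies (2.22). Hence
$$g_1\le\Big(\frac1{4\kappa}+4C_1\kappa\varepsilon\Big)C\kappa\varepsilon+C\varepsilon\le\overline g.\qquad∎$$

The forward error bound is of order $\kappa\varepsilon$, which may be far above $\eta_s$. It therefore does not exclude many spurious eigenvalues surviving the truncation. The nearby equation does, because its right-hand side still has rank at most $m$.

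**Corollary 3.2.** *In the setting of Corollary 3.1, suppose that $\eta_s\ge8\sqrt p\,\overline g$. Let $\widetilde X$ solve the nearby equation of the second step. Then the rank of the output is at most the number of eigenvalues of $\widetilde X$ that are at least $\eta_s\|\widetilde X\|_2/3$. If $A$ is symmetric, the rank is at most*

$$
m\big(1+\lceil\log_2\kappa\rceil\big)\big\lceil\ln(18/\eta_s)\big\rceil .
$$

*Proof.* By (2.12), $\|X\|\le2\|\widetilde X\|\le2\|K\|+2\overline g\|X\|$. Since $\overline g\le1/8$ and $K$ has rank at most $p$, we have $\|X\|\le4\sqrt p\,\|K\|_2$. Thus $\|K-\widetilde X\|_2\le\eta_s\|K\|_2/2$. By Weyl's inequality, $\lambda_j(K)\ge\eta_s\|K\|_2$ implies
$$\lambda_j(\widetilde X)\ge\eta_s\|K\|_2/2\ge\eta_s\|\widetilde X\|_2/3,$$
with eigenvalues in decreasing order. This proves the first claim.

For the second claim we use the standard ADI argument [13, 1]. Let $-\alpha$ be the largest eigenvalue of $A$, so that its spectrum lies in $[-\kappa\alpha,-\alpha]$. Put $\widetilde A=A+\Delta A$. By (2.6) and (A4), $\|\Delta A\|_2\le\alpha/2$.

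For $s>0$ and $\Gamma_s=(\widetilde A+sI)(\widetilde A-sI)^{-1}$, equation (2.11) gives

$$
\widetilde X-\Gamma_s\widetilde X\Gamma_s^T=2s(\widetilde A-sI)^{-1}\widetilde W(\widetilde A-sI)^{-T},
$$

which has rank at most $m$. Define

$$
r(z)=\prod_{j=0}^{\lceil\log_2\kappa\rceil}\Big(\frac{z+2^j\alpha}{z-2^j\alpha}\Big)^{\ell},\qquad \ell=\lceil\ln(18/\eta_s)\rceil,
$$

and let $d$ be its degree. By telescoping, $\widetilde X-r(\widetilde A)\widetilde Xr(\widetilde A)^T$ has rank at most $md$.

Each point of the numerical range of $\widetilde A$ has the form $z=-x+w$ with $x\in[\alpha,\kappa\alpha]$ and $|w|\le x/2$. Some shift $s=2^j\alpha$ satisfies $s/2\le x\le s$, and for this shift
$$\Big|\frac{z+s}{z-s}\Big|\le\frac{s-x/2}{s+x/2}\le\frac35.$$
All other factors have modulus at most one.

By the Crouzeix–Palencia theorem [5], $\|r(\widetilde A)\|_2$ is at most $1+\sqrt2$ times the maximum of $|r|$ on the numerical range. Therefore

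$$
\lambda_{md+1}(\widetilde X)\le\|r(\widetilde A)\|_2^2\|\widetilde X\|_2<6e^{-\ell}\|\widetilde X\|_2\le\eta_s\|\widetilde X\|_2/3
$$

whenever $md<n$. The claim is trivial when $md\ge n$. ∎

## 4 Sharpness of the conditions

In both examples $n\ge8$.

### 4.1 Stagnation when every update is projected

The first example shows that $\eta_n$ cannot simply be deleted from (1.2). It also shows that the restriction on $\kappa\eta_r$ for $k=1$ has the right order.

**Proposition 4.1.** *For sufficiently small $\alpha>0$ and $0<t\le1/8$, let*

$$
A=\operatorname{blkdiag}\left(\begin{bmatrix}0&1&0\\1&-2\alpha&-2\\0&2&\alpha\end{bmatrix},-I_{n-3}\right),\qquad W=4\alpha t\,e_2e_2^T+2e_4e_4^T .
$$

*Then $A$ is Hurwitz and $\kappa=\Theta(1/\alpha)$. Suppose that $2\alpha<\eta_r<1$ and $\eta_s\le t$. Suppose also that the solver and all arithmetic are exact, except that the residual factors are rounded to nearest at precision $u_s$. Then*

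$$
\widehat X=t(e_2e_2^T+e_3e_3^T)+e_4e_4^T
$$

*is a fixed point of Algorithm 1 with $k=1$, and its relative residual is $\Theta(t)$.*

*Proof.* The leading block of $A$ has characteristic polynomial
$$\lambda^3+\alpha\lambda^2+(3-2\alpha^2)\lambda+\alpha.$$
At $\alpha=0$ its roots $0,\pm\mathrm i\sqrt3$ are simple, and each has derivative $-1/3$ with respect to $\alpha$. For small $\alpha$, the matrix $A$ is thus Hurwitz and has a uniformly well-conditioned eigenvector basis. The smallest modulus of an eigenvalue of $\mathcal L$ is $2\alpha/3+O(\alpha^2)$. It follows that $\kappa=\Theta(1/\alpha)$ and $\|\mathcal L\|\|X\|=\Theta(1)$.

Direct multiplication gives

$$
\mathcal L(\widehat X)+W=t(e_1e_2^T+e_2e_1^T)+2\alpha t\,e_3e_3^T,\qquad\mathcal L(e_1e_1^T)=e_1e_2^T+e_2e_1^T .
$$

The nonzero eigenvalues of the residual are $\pm t$ and $2\alpha t$, and truncation removes the last one. Rounding $\pm t$ and the eigenvectors $(e_1\pm e_2)/\sqrt2$ yields $\overline R_0=t'\mathcal L(e_1e_1^T)$ for some $0<t'\le t(1+u_s)^3\le1$.

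The exact correction is therefore $-t'e_1e_1^T$. Since $\widehat Xe_1=0$, the projection discards it entirely. The positive eigenvalues $t,t,1$ all survive the truncation. ∎

For $t=u_s$, the residual of $\widehat X$ is at most $u_s\|W\|$, so $\widehat X$ is an admissible result of the initial low-precision solve. The iteration then makes no progress, although the contraction factor in (1.2) can be arbitrarily small.

In particular, a tolerance $\eta_r$ of order $\kappa u_s$, which balances the terms in (1.2), permits stagnation once $\kappa$ exceeds a constant multiple of $u_s^{-1/2}$.

### 4.2 The second-order term

For $u_r=u_c=u$, the term $\kappa^2u^2$ in the distance to a nearby solution cannot be removed within the error model (A3).

**Proposition 4.2.** *Let $\kappa\ge1$ and $\kappa u\le1$. There is an equation with condition number $\kappa$ and $\|X\|=1$, and a single rounding error permitted by (A3), with the following property. For every $k$, Algorithm 1 with an exact solver maps $X$ to a matrix $\widehat X_+$ such that*

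$$
\|\widehat X_+-\widetilde X\|\ge\kappa^2u^2/128
$$

*for every symmetric solution $\widetilde X$ of (2.11) with $\|\Delta A\|_2\le\|A\|_2/\kappa$ and $\|\Delta B\|\le\kappa u\|B\|/8$.*

*Proof.* Let $\alpha=1/\kappa$, $h_1=\frac12(1,1,1,1,0,\dots,0)^T$ and $h_2=\frac12(1,1,-1,-1,0,\dots,0)^T$. Take

$$
A=-I+(1-\alpha)(h_1h_1^T+h_2h_2^T),\qquad L=h_1,\qquad S=2\alpha .
$$

Then $X=h_1h_1^T$. Start from the pair $(h_1,1)$. Since $|A||h_1|=|h_2|$, the error $\mathrm{fl}(Ah_1)=Ah_1+uh_2$ is permitted. Let all other operations be exact.

We get $\widehat R=u(h_1h_2^T+h_2h_1^T)$, and hence

$$
K=h_1h_1^T+\delta(h_1h_2^T+h_2h_1^T),\qquad\delta=\kappa u/2\le1/2 .
$$

Its positive eigenvalue is $\lambda_+=(1+\sqrt{1+4\delta^2})/2$. A unit eigenvector $w$ for its negative eigenvalue is proportional to $\delta h_1-\lambda_+h_2$. Thus $|w^Th_1|\ge\delta/2$, $\widehat X_+w=0$ and $A^Tw=-\alpha w$.

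Since $B=\sqrt{2\alpha}\,h_1$, we have $|w^T(B+\Delta B)|\ge\sqrt{2\alpha}\,\delta/4$. Multiplying (2.11) by $w^T$ and $w$ gives

$$
\frac{\alpha\delta^2}{8}\le2\,|w^T(A+\Delta A)\widetilde Xw|\le4\alpha\|\widetilde Xw\|\le4\alpha\|\widetilde X-\widehat X_+\|.\qquad∎
$$

Under (A4), the perturbations admitted here include those in (2.6) when $\kappa\ge8\mu$. The proposition concerns the error model rather than a particular floating-point implementation, and it gives no lower bound on the residual.

## 5 Conclusions

Under (A1)–(A4) and for diagonal $S$, we have replaced the first-order residual estimate of Benner and Liu by a priori bounds on the residual, the discarded negative part, the forward error and the distance to the solution of a nearby equation. Their algorithm requires, in the worst case, a residual truncation tolerance of order $1/\kappa$ or less. Deferring the projection removes this requirement. If in addition $\phi\le1/2$, $\kappa u_s\le1$, $u_r=u_c=u\le u_s^2$ and $\eta_s=O(u)$, the deferred scheme is mixed forward–backward stable and attains a relative residual of order $u$.

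The dimensional factors are worst-case polynomials that we have not optimized, and we report no numerical experiments. The rank bound applies to the output, while the intermediate ranks are bounded by assumption, as in [3]. We do not know whether the term $\kappa^2u^2$ is also necessary in the residual bound.

## References

1. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.
2. P. Benner, P. Ezzatti, D. Kressner, E. S. Quintana-Ortí, and A. Remón. A mixed-precision algorithm for the solution of Lyapunov equations on hybrid CPU–GPU platforms. *Parallel Comput.*, 37:439–450, 2011.
3. P. Benner and X. Liu. Mixed-precision iterative refinement for low-rank Lyapunov equations. arXiv:2510.02126, version of October 30, 2026.
4. E. Carson and N. J. Higham. Accelerating the solution of linear systems by iterative refinement in three precisions. *SIAM J. Sci. Comput.*, 40:A817–A847, 2018.
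5. M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.
6. A. Dmytryshyn, M. Fasi, N. J. Higham, and X. Liu. Mixed-precision algorithms for solving the Sylvester matrix equation. arXiv:2503.03456, version of March 27, 2026.
7. E. N. Epperly, M. Meier, and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468, 2024.
8. M. Fasi and B. Hashemi. Conditioning of solutions to the Sylvester equation. arXiv:2609.04050, 2026.
9. G. H. Golub and C. F. Van Loan. *Matrix Computations*. 4th ed., Johns Hopkins University Press, 2013.
10. N. J. Higham. Perturbation theory and backward error for $AX-XB=C$. *BIT*, 33:124–136, 1993.
11. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. 2nd ed., SIAM, 2002.
12. D. Kressner, K. Lund, S. Massei, and D. Palitta. Compress-and-restart block Krylov subspace methods for Sylvester matrix equations. arXiv:2002.01506, 2020.
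13. T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 40:139–144, 2000.
14. J. Zhang and Y. Zhou. Newton-based mixed precision iterative refinement for large-scale sparse continuous-time algebraic Riccati equations. arXiv:2607.14742, 2026.
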